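# THE CONVEX HULL PROPERTY IN THE WEBER PROBLEM WITH A REGIONAL FACILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *In a normed plane, a point facility can always be located optimally within the convex hull of the demand. We ask whether a regional facility, located by minimizing expected distance, has a reference point with the same property. In every dimension $n\ge2$, for a facility of finite variance which is not a point, we prove that this happens only when the gauge is Euclidean and the facility is rotationally symmetric. Weighted demands on two points already force this conclusion. For uniform convex facilities in a normed plane we prove a stability theorem with optimal exponents, 1 for the norm and 2/3 for the shape. Finite variance cannot be replaced by any finite moment of lower order.*

Keywords: Location theory, regional facilities, convex hull property, characterization of ellipsoids.

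## 1. INTRODUCTION

A basic fact of Location Theory, due to Wendell and Hurter [13], is that the Weber problem in any normed plane has a solution in the convex hull of the demand. In dimension at least three this property characterizes Euclidean norms. *See* Durier [6] and Benítez, Fernández and Soriano [1], and more recently Pakhrou [11] and Moran, Shlimovich and Yehudayoff [10].

These results concern point facilities. Drezner [5] studied circular facilities, and Carrizosa, Conde, Muñoz-Márquez and Puerto [2] formulated a general model, in which a region $F$ carrying a probability measure is translated so as to minimize its expected distance to a demand set $D$. Their Theorem 3.3 states that in a normed plane some optimal translation belongs to $\operatorname{conv}(D-F)$, and they list further localization results among their open questions. The theory for regional demand was continued in [3, 12].

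For convex $F$, their theorem says that some point of the located facility lies in $\operatorname{conv}(D)$, but this point may change with the demand. One would expect the centre of the facility to serve for all demands. It does not. Take the $l_1$ norm, the uniform measure on $F=[-1,1]^2$, and weights $3/5$ at $(0,0)$ and $2/5$ at $(30,2)$. The problem separates by coordinates, and the only optimal position of the centre is $(2/3,2/3)$, which is off the segment joining the two customers.

We therefore ask: *which facilities have a reference point, chosen once and for all, that can always be placed in the convex hull of the demand without loss of optimality?*

For facilities of finite variance other than points, in any dimension $n\geq 2$, the answer is that the gauge must be Euclidean and the facility rotationally symmetric. The characterizations cited above need three dimensions and three demand points. This one holds in the plane and needs only two demand points. No symmetry or smoothness of the gauge is assumed, and the facility may be discrete or lower-dimensional.

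The main step is to show that the expected distance to such a facility can be a function of the norm only if the norm is Euclidean. The closest result of this kind that we know is due to Meyer, Reisner and Schmuckenschläger [9], and concerns the volume of the intersection of a convex body with its translates. Our proof leads to an equation whose smooth, positively curved solutions were determined by Gage [7] in the plane and by Chen [4] in higher dimensions. To solve it we adapt an argument of Ivaki and Milman [8].

Section 2 fixes the notation, and Section 3 proves the characterization. Section 4 gives a stability theorem, with optimal exponents, for uniform convex facilities in a normed plane. Section 5 shows that the characterization fails if only a moment of order $p<2$ is assumed.

## 2. FORMULATION AND NOTATION

Let $n\ge2$, and let $\gamma$ be the gauge of a convex body $B\subset\mathbb R^n$ with the origin in its interior. We call $\gamma$ *Euclidean* if $B$ is an ellipsoid centred at the origin. The standard norm is denoted by $|\cdot|$ and the support function of a set $K$ by $h_K$.

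The facility is a probability measure $Q$ with support $F$ and finite first moment. The demand is a probability measure $P$ with compact support $D$. Put

$$(u\star Q)(x)=\int u(x+f)\,dQ(f),\qquad g=\gamma\star Q,\qquad K_s=\{x: g(x)\le s\}.$$

The problem of [2] is

$$\min_{x\in\mathbb R^n}\ \nu_F(x)=\int g(x-d)\,dP(d). \tag{1}$$

Since $g$ is convex and $g-\gamma$ is bounded, optimal solutions exist, the sets $K_s$ are convex and compact, and $K_s/s\to B$ as $s\to\infty$.

Let $\delta\geq0$. A point $c\in\mathbb R^n$ is a **$\delta$-pivot** if, for every $P$ supported on at most two points, Problem (1) has an optimal solution $x$ with

$$x+c\in\operatorname{conv}(D)+\delta B .$$

It is a **full** $\delta$-pivot if this holds for every demand $P$. A **pivot** is a $0$-pivot. These notions are invariant under linear changes of coordinates, and by translating $Q$ one may assume $c=0$.

We use the dominance theorem of [13]: *if $D$ is a finite subset of a normed plane and $x$ is any point, there is $y\in\operatorname{conv}(D)$ with $\gamma(y-d)\le\gamma(x-d)$ for all $d\in D$.* It extends to compact $D$ by the finite intersection property.

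We also use two standard facts about Fourier transforms. Away from the origin, the transform of $|\cdot|$ is a nonzero multiple of $|\xi|^{-n-1}$. A bounded function whose transform is supported at the origin is constant.

## 3. PROPERTIES

We begin by turning the existence of a $\delta$-pivot into a statement about the sets $K_s$.

**PROPERTY 3.1:** *Let the origin be a $\delta$-pivot, let $K_s$ and $K_t$ be nonempty, and let $M=K_s-K_t$. Suppose that $h_{K_s}$ and $h_M$ are differentiable at $\xi\ne0$, with gradients $p$ and $v$. Then $p\in[0,v]+\delta B$.*

*Proof:* As $v\in M$, there is a point $x$ with $g(x)\le s$ and $g(x-v)\le t$. For any such point, $v=x+(v-x)$ with $x\in K_s$ and $v-x\in-K_t$. Since $v$ maximizes $\langle\cdot,\xi\rangle$ on $M$, the point $x$ maximizes it on $K_s$. Hence $x=p$.

Let $S=[0,v]+\delta B$. For each $w\in[0,1]$, the set $S$ contains an optimal solution for the demand with weights $w$ at $0$ and $1-w$ at $v$. Comparing this solution with $p$ gives

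$$\min_{x\in S}\ \big[w\,(g(x)-s)+(1-w)\,(g(x-v)-t)\big]\le0 .$$

By the minimax theorem, a single $x\in S$ satisfies both $g(x)\le s$ and $g(x-v)\le t$. This point is $p$. □

**PROPERTY 3.2:** *Let the origin be a $\delta$-pivot and let $\Lambda^{-1}|\cdot|\le\gamma\le\Lambda|\cdot|$. For each nonempty $K_s$, the function $h_{K_s}/h_{-B}$ is $2\Lambda^4\delta$-Lipschitz for the geodesic distance on $S^{n-1}$. If $\gamma$ is a norm, then*

$$\gamma(x)=\gamma(y)\ \Longrightarrow\ |g(x)-g(y)|\le2\pi\Lambda^4\delta. \tag{2}$$

*Proof:* Take $t$ large, so that $h_M>0$ on the sphere. For almost every unit vector $\xi$, Property 3.1 gives $p=\lambda v+e$ with $|e|\le\Lambda\delta$. Thus

$$\nabla\frac{h_{K_s}}{h_M}=\frac{\langle v,\xi\rangle p-\langle p,\xi\rangle v}{h_M^2}=\frac{\langle v,\xi\rangle e-\langle e,\xi\rangle v}{h_M^2}.$$

Since $M/t\to-B$, the Lipschitz constant of $t\,h_{K_s}/h_M$ is at most $(2\Lambda^4+o(1))\delta$. Letting $t\to\infty$ proves the first assertion.

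For the second, take $s=g(x)$. As $x\in K_s$, the ratio $h_{K_s}/h_B$ is at least $\gamma(x)$ somewhere, and so at least $\gamma(x)-2\pi\Lambda^4\delta$ everywhere. Hence $y\in K_s+2\pi\Lambda^4\delta B$, and $g(y)\le g(x)+2\pi\Lambda^4\delta$. Now interchange $x$ and $y$. □

**PROPERTY 3.3:** *The origin is a pivot iff $\gamma$ is a norm and $g=\phi\circ\gamma$ for some function $\phi$. If $n=2$ or $\gamma$ is Euclidean, every pivot is full.*

*Proof:* If the origin is a pivot, Property 3.2 shows that each nonempty $K_s$ is a nonnegative multiple of $-B$. Since $K_s/s\to B$, the body $B$ is also such a multiple, and comparing volumes gives $B=-B$. Thus $g$ is a function of the norm $\gamma$.

Conversely, let $g=\phi\circ\gamma$ with $\gamma$ a norm. Then $\phi$ is nondecreasing, because $g$ is even and convex. It is therefore enough that every point be dominated by a point of $\operatorname{conv}(D)$. For two demand points this follows from the triangle inequality. For $n=2$ it is the dominance theorem, and for Euclidean $\gamma$ one takes the nearest point of $\operatorname{conv}(D)$. □

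The next property is well known.

**PROPERTY 3.4:** *If $\mu$ is a finite signed measure with finite first absolute moment and $|\cdot|*\mu$ is constant, then $\mu=0$.*

*Proof:* Any $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R^n\setminus\{0\})$ can be written as $\eta*|\cdot|$, where $\eta$ is a Schwartz function of integral zero. Hence $\psi*\mu=0$. The continuous function $\hat\mu$ thus vanishes away from the origin, and so everywhere. □

We can now answer the question of the Introduction.

**THEOREM 3.1:** *Let $\gamma$ be a gauge in $\mathbb R^n$, $n\ge2$. Let $Q$ have finite second moment and not be a point mass. The following are equivalent:*

(i) *$c$ is a pivot;*

(ii) *$c$ is a full pivot;*

(iii) *$\gamma$ is Euclidean and $Q$ is invariant under all isometries of $\gamma$ that fix $c$.*

*Proof:* Take $c=0$. Property 3.3 gives (iii) ⇒ (ii), and (ii) ⇒ (i) is trivial.

Assume (i), so that $\gamma$ is a norm and $g=\phi\circ\gamma$. It suffices to show that $\gamma$ is Euclidean. Indeed, $Q$ and its image under a linear isometry have the same function $g$, so they then coincide by Property 3.4.

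Since $g$ and $\gamma$ are even, averaging $Q$ with its reflection in the origin leaves $g$ unchanged. We may therefore assume that $Q$ is symmetric. Let $\Sigma=\int ff^{T}dQ(f)$. Its range is $V=\operatorname{span}F\neq\{0\}$.

*Step 1. There is $\kappa>0$ such that, as distributions on $\mathbb R^n\setminus\{0\}$,*

$$\mu:=\sum_{i,j}\Sigma_{ij}\,\partial_i\partial_j\gamma=\frac\kappa\gamma. \tag{3}$$

Put

$$u_t(x)=2t^2\int\big[\gamma(x+f/t)-\gamma(x)\big]\,dQ(f)=2t\,\big[g(tx)-t\gamma(x)\big].$$

This is a function of $\gamma(x)$, and it is nonnegative by Jensen's inequality. For a test function $\eta$, the function $G(y)=\int\eta(x)\gamma(x+y)\,dx$ is smooth with bounded Hessian. As $Q$ has mean zero, dominated convergence gives

$$\int\eta\,u_t\,dx=2t^2\int\big[G(f/t)-G(0)\big]\,dQ(f)\ \longrightarrow\ \sum_{i,j}\Sigma_{ij}\,\partial_i\partial_jG(0)\qquad(t\to\infty).$$

So the nonnegative measures $u_t\,dx$ converge to $\mu$ as distributions, and hence vaguely.

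Write $x=s\omega$ with $s=\gamma(x)$ and $\omega\in\partial B$. Lebesgue measure becomes $s^{n-1}ds\otimes\tau$ for a finite measure $\tau$ on $\partial B$. Each $u_t\,dx$ is a product with second factor $\tau$, so $\mu=\mu_1\otimes\tau$. The distribution $\mu$ is homogeneous of degree $-1$, which makes $s^{1-n}\mu_1$ invariant under dilations. Hence $\mu_1=\kappa s^{n-2}ds$, and this is (3) with $\kappa\ge0$.

Suppose $\kappa=0$, and let $e$ be an eigenvector of $\Sigma$ with positive eigenvalue. All second directional derivatives of $\gamma$ are nonnegative, so $\partial_e^2\gamma=0$ away from the origin. Then $\gamma$ is affine on a whole line, which is impossible.

*Step 2. If $V=\mathbb R^n$, then $\gamma$ is Euclidean.*

This is the argument of [8, Theorem 1.6], arranged so that positive curvature is not needed. Choose coordinates with $\Sigma=I$. Then $\Delta\gamma=\kappa/\gamma$, and $\gamma$ is smooth away from the origin by elliptic regularity.

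Let $h$ and $X$ be the restrictions of $\gamma$ and $\nabla\gamma$ to $S^{n-1}$. With $\nabla_S$ and $\Delta_S$ denoting the spherical operators, homogeneity gives

$$X=hx+\nabla_Sh,\qquad\Delta_Sh+(n-1)h=\kappa/h,\qquad\Delta_SX=-\kappa X/h^2 .$$

The map $hX$ is odd, so it has mean zero. By the Poincaré inequality on the sphere,

$$I:=\int_{S^{n-1}}\big(|\nabla_S(hX)|^2-(n-1)h^2|X|^2\big)\ge0,$$

with equality only if $hX$ is the restriction of a linear map. On the other hand,

$$|\nabla_S(hX)|^2=|\nabla_Sh|^2|X|^2+\langle\nabla_SX,\nabla_S(h^2X)\rangle.$$

Two integrations by parts give

$$\begin{aligned}
I&=\int\big(|\nabla_Sh|^2+\kappa-(n-1)h^2\big)|X|^2=\frac12\int|X|^2\,\Delta_S(h^2)\\
&=-\int h\,\langle\nabla_Sh,\nabla_S|X|^2\rangle=-2\int h\;\nabla^2\gamma(\nabla_Sh,\nabla_Sh).
\end{aligned}$$

The last equality uses $\nabla^2\gamma(x)x=0$. By convexity $I\le0$, so $I=0$. Thus $\nabla(\gamma^2/2)$ is linear and $\gamma^2$ is a quadratic form.

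*Step 3. The case $V\ne\mathbb R^n$ cannot occur.*

The identity $g=\phi\circ\gamma$ also holds within $V$. By what has been proved, $\gamma|_V$ is Euclidean and $Q$ is invariant under its linear isometries. (If $\dim V=1$, this is just the symmetry of $Q$.) Choose coordinates with $\gamma=|\cdot|$ on $V$. Then (3) becomes

$$\Delta_V\gamma=\kappa'/\gamma,\qquad\kappa'>0 .$$

By continuity of $\gamma$, this holds in the sense of distributions on each affine subspace $x+V$ with $x\notin V$. Hence $\gamma$ is smooth on each of them.

For $x\notin V$ with $\gamma(x)=1$, let $A_x(s)$ be the mean of $\gamma$ over the sphere in $x+V$ of centre $x$ and radius $s$. The triangle inequality gives $|A_x(s)-1|\le s$ and $|A_x(s)-s|\le1$. Also,

$$\int A_x(t|f|)\,dQ(f)=\int\gamma(x+tf)\,dQ(f)=t\,\phi(1/t).$$

For two such points $x,y$, the function $J=A_x-A_y$ therefore satisfies

$$|J(s)|\le2\min(s,1),\qquad\int J(t|f|)\,dQ(f)=0\quad(t>0).$$

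Multiply the last identity by $t^{-1-w}$, with $0<w<1$, and integrate in $t$. One obtains

$$\int|f|^w\,dQ(f)\cdot\int_0^\infty J(s)\,s^{-1-w}\,ds=0 .$$

The first factor is positive. The second is analytic in the strip $0<\operatorname{Re}w<1$, so it vanishes throughout the strip. By uniqueness of the Mellin transform, $J=0$.

The coefficient of $s^4$ in the Taylor expansion of $A_x(s)$ is a fixed positive multiple of

$$\Delta_V^2\gamma(x)=\kappa'\big(2|\nabla_V\gamma(x)|^2-\kappa'\big).$$

Hence $|\nabla_V\gamma|$, which is homogeneous of degree zero, is constant outside $V$. It vanishes at a minimizer of $\gamma$ on $x+V$. So $\gamma$ is constant on $x+V$, a contradiction. □

For point facilities, [10, Theorem 2] states that a norm in $\mathbb R^n$, $n\ge3$, is Euclidean if every finite weighted demand has an optimal solution in its convex hull. Combining this with Property 3.3 and Theorem 3.1 gives the complete list.

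**COROLLARY 3.1:** *Let $n\geq2$ and let $Q$ have finite second moment. A full pivot exists iff either $\gamma$ is Euclidean and $Q$ is invariant under the isometries fixing some point, or $n=2$, $\gamma$ is a norm and $Q$ is a point mass.*

## 4. THE $U/G/1/F/D/\|\cdot\|$ MODEL

In the classification of [2], this heading denotes one uniform facility serving a general demand. Throughout the section $n=2$, $\gamma$ is a norm, and $Q$ is uniform on a convex body $F$ with centroid $\bar f$.

By [2, Theorem 3.3], each point of $F$ is a $\delta$-pivot for $\delta=\operatorname{diam}_\gamma F$. We show that a much smaller $\delta$ is possible only near the case described in Theorem 3.1.

**THEOREM 4.1:** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Suppose that a uniform convex facility in a normed plane has a $\delta$-pivot, where $\delta=\varepsilon\operatorname{diam}_\gamma F$ and $\varepsilon\le\varepsilon_0$. Then there are an ellipse $E$ centred at the origin and $\lambda>0$ such that*

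$$E\subset B\subset(1+C\varepsilon)E,\qquad\lambda E\subset F-\bar f\subset(1+C\varepsilon^{2/3})\,\lambda E .$$

*Proof:* The case $\varepsilon=0$ is Theorem 3.1. If the statement were false, there would be counterexamples with $0<\varepsilon\le1/j$ and $C=j$, for $j=1,2,\dots$ It is thus enough to take any sequence of instances with $\varepsilon\to0$ and prove the inclusions, with a fixed constant, along a subsequence. We omit the index $j$. The letter $C$ and the symbol $O$ refer to constants independent of it.

*Step 1. Normalization.*

By John's theorem and a dilation of the facility, assume $|\cdot|\le\gamma\le\sqrt2\,|\cdot|$ and $\operatorname{diam}_\gamma F=1$. Place the $\delta$-pivot at the origin. If $\gamma$ is differentiable at $v$, then

$$g(tv)-g(-tv)\to2\langle\nabla\gamma(v),\bar f\rangle\qquad(t\to\infty).$$

Taking the supremum over $v$ and using (2) gives $\gamma(\bar f)\le C\delta$. After multiplying $\delta$ by a constant and translating, we may assume that $\bar f=0$ is a $\delta$-pivot.

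Along a subsequence, $\gamma$, $F$ and $Q$ converge. The limit of $Q$ is not a point mass, because the projection of $Q$ on a diameter of $F$ has a concave, hence uniformly bounded, density. By (2), the limit of $g$ is a function of the limit norm. By Property 3.3 and Theorem 3.1, that norm is Euclidean and the limit measure is rotationally symmetric. So the limit of $F$ has interior, carries the limit measure as its uniform measure, and is a ball of the limit norm.

Apply linear maps which give $Q$ covariance $I/4$, and rescale $\gamma$ to have mean $1$ on the unit circle. This changes $\delta$ by a bounded factor. Now $F$ tends to the unit disc, and $Q$ tends in total variation to the uniform measure $Q_0$ on that disc. In polar coordinates,

$$\gamma=r+W,\qquad W=r\,w(\theta),\qquad\int_0^{2\pi}w\,d\theta=0,\qquad a:=\max|w|\to0 .$$

Let $\rho$ be the radial function of $F$, and let $b=\max\rho-\min\rho\to0$. We must show that $a=O(\delta)$ and $b=O(\delta^{2/3})$.

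Write $|\cdot|\star Q_0=\phi_0(r)$. Put $\phi(t)=g(te_1/\gamma(e_1))$. This function is convex and $1$-Lipschitz, and it tends to $\phi_0$. By (2), $g=\phi\circ\gamma+O(\delta)$ on the whole plane.

Let $\bar Q$ be the average of $Q$ over all rotations, and put $N=|\cdot|\star(Q-\bar Q)$. If $u^\circ$ denotes $u$ minus its mean on each circle about the origin, then

$$N=(|\cdot|\star Q)^\circ=\big(\phi(r+W)-\phi(r)-W\star Q\big)^\circ+O(\delta). \tag{4}$$

In particular, $|N|\le C(a+\delta)(1+r)$. Moreover, $Q$ differs from its translate by $y$ by $O(|y|)$ in total variation. Therefore

$$|\nabla(W\star Q)|\le Ca\qquad(r\le6), \tag{5}$$

and the same holds for $Q_0$.

*Step 2. Decay of $N$.*

For $\psi\in C_c^\infty(\mathbb R^2)$, let $L\psi$ have Fourier transform $-|\xi|^3\hat\psi/(2\pi)$. Away from the origin, the kernel of $L$ is a multiple of $|y|^{-5}$. So, for $\psi$ supported in a fixed disc,

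$$|L\psi(y)|\le C\|\psi\|_{C^6}(1+|y|)^{-5}. \tag{6}$$

The function $|\cdot|*L\psi-\psi$ is bounded, because $\int L\psi=0$, and its transform is supported at the origin. It is therefore constant, and

$$\int\psi\,d(Q-\bar Q)=\int L\psi(y)\,N(-y)\,dy. \tag{7}$$

For $\psi$ supported in $\{r\le3\}$, the right side is $O\big((a+\delta)\|\psi\|_{C^6}\big)$.

By the normalization, $Q-\bar Q$ annihilates polynomials of degree at most two. For $|x|\ge4$, subtract from $f\mapsto|x+f|$ its Taylor polynomial of degree two at $f=0$. The remainder has $C^6$ norm $O(|x|^{-2})$ on $\{|f|\le3\}$. Multiply it by a fixed cutoff equal to $1$ on $\{|f|\le2\}$ and apply (7). Doing the same for the derivatives in $x$, we get

$$|N|+|\nabla N|\le C(a+\delta)\,r^{-2}\qquad(r\ge4). \tag{8}$$

*Step 3. $a=O(\delta)$.*

Otherwise $\delta=o(a)$ along a subsequence. By convexity, the one-sided derivatives of $\phi$ converge locally uniformly to $\phi_0'$. So on each fixed circle of radius $r\ge4$, formula (4) gives

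$$\phi_0'(r)\,W=W\star Q_0+N+o(a). \tag{9}$$

Take first $r=4$. By (5) and (8), the functions $(W\star Q_0+N)/a$ are uniformly Lipschitz on this circle, and $\phi_0'(4)>0$. By the Arzelà–Ascoli theorem, a subsequence of $w/a$ converges uniformly. The limit has mean zero and maximum modulus $1$, so its $k$-th Fourier coefficient is nonzero for some integer $k$.

By rotational invariance, $(re^{ik\theta})\star Q_0=m_k(r)e^{ik\theta}$ for some function $m_k$. Take the $k$-th coefficient in (9), divide by $a$ and pass to the limit. By (8),

$$|r\phi_0'(r)-m_k(r)|\le Cr^{-2}\qquad\text{for all }r\ge4 .$$

If $u$ is homogeneous of degree one and smooth away from the origin, Taylor's formula gives $u\star Q_0=u+\frac18\Delta u+O(r^{-3})$, and this expansion may be differentiated. Hence

$$m_k(r)=r+\frac{1-k^2}{8r}+O(r^{-3}),\qquad r\phi_0'(r)=r-\frac1{8r}+O(r^{-3}).$$

It follows that $k^2=2$, which is impossible.

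*Step 4. $|\partial_\theta N|\le C\delta$ on the whole plane.*

For $r\ge4$ this follows from (8) and Step 3. For $r\le6$, inequality (5) gives $\partial_\theta g=\partial_\theta N+O(\delta)$. Thus $\partial_\theta g=O(\delta)$ for $4\le r\le6$, and it remains to extend this bound to $r\le4$.

The function $g$ is $C^1$, since $Q$ has a density. Let $s>\min g$. At $x\in\partial K_s$ the outer normal is $\xi=\nabla g/|\nabla g|$, and $|\langle x,\xi^\perp\rangle|=|\partial_\theta g|/|\nabla g|$. The one-sided derivatives of $h_{K_s}$ along the unit circle at $\xi$ are the extreme values of $\langle x,\xi^\perp\rangle$ on the face with normal $\xi$. Therefore

$$\operatorname{Lip}\big(h_{K_s}|_{S^1}\big)=\max_{\partial K_s}\frac{|\partial_\theta g|}{|\nabla g|}. \tag{10}$$

The set $K=K_{\phi_0(5)}$ tends to the disc of radius $5$, and $|\nabla g|$ is bounded below on its boundary. By (10), $h_K$ is $C\delta$-Lipschitz on $S^1$. Property 3.2 transfers this bound first to $h_B$, and then to $h_{K_s}$ for every nonempty $K_s\subset K$. Using (10) again gives $|\partial_\theta g|\le C\delta$ on $K$, which contains $\{r\le4\}$.

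*Step 5. $b=O(\delta^{2/3})$.*

Assume $b>0$ and put $z=\rho^2/2$. Let $\beta$ be smooth and supported in $[-1,1]$. Let $\chi$ be smooth, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For $b\le t\le1/4$ put

$$\psi=\beta\Big(\frac{\theta-\theta_0}t\Big)\,\chi\Big(\frac{r-\rho(\theta_0)}t\Big).$$

Rescaling (6) gives $\|L\psi\|_{L^1}\le C/t$. The operator $L$ commutes with $\partial_\theta$. By (7), an integration by parts and Step 4,

$$\int\partial_\theta\psi\,d(Q-\bar Q)=O(\delta/t).$$

The measure $\bar Q$ contributes zero. In the integral against $Q$, integrate first in $r$, noting that the factor $\chi$ equals $1$ for all $r$ between $\min\rho$ and $\max\rho$. This yields

$$\Big|\int\beta'(u)\,z(\theta_0+tu)\,du\Big|\le C_\beta\,\delta/t. \tag{11}$$

Fix an even smooth probability density $\zeta$ supported in $[-1,1]$, and let $z_t(\theta)=\int\zeta(u)z(\theta+tu)\,du$. Taking $\beta=\zeta$ and $\beta=u\zeta$ in (11) shows that $\partial_\theta z_t$ and $\partial_tz_t$ are $O(\delta/t^2)$. Integrate the first bound in $\theta$ at scale $1/4$, and the second from $t$ to $1/4$. One obtains

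$$\operatorname{osc}z_t\le C\delta/t\qquad(b\le t\le1/4). \tag{12}$$

Since $F$ is convex and close to the unit disc, $\sigma=1/\rho$ is uniformly Lipschitz and satisfies $\sigma''+\sigma\ge0$ in the sense of distributions. Hence

$$z''=-\sigma^{-3}\sigma''+3\sigma^{-4}\sigma'^2\le C_0 .$$

Let $m=\min z_t$. Jensen's inequality gives $z\ge m-C_0t^2/2$. So the function

$$y(u)=z(\theta_0+tu)-\tfrac12C_0t^2u^2-m+C_0t^2$$

is concave and nonnegative on $[-1,1]$, and consequently $y(u)\ge(1-|u|)\,y(0)$. Integrating against $\zeta$ gives $y(0)\le C(\operatorname{osc}z_t+t^2)$. Since $\theta_0$ is arbitrary, (12) yields

$$b\le C_1(\delta/t+t^2)\qquad(b\le t\le1/4).$$

As $b\to0$, the value $t=\sqrt{b/(2C_1)}$ is eventually admissible. It gives $b^{3/2}\le C\delta$. □

Let $d(\gamma)$ be the Banach–Mazur distance from $\gamma$ to the Euclidean norm. As $d(\gamma)\le\sqrt2$, the restriction on $\varepsilon$ can be dropped in the following consequence.

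**COROLLARY 4.1:** *There is an absolute constant $c_0>0$ such that a uniform convex facility in a normed plane has no $\delta$-pivot with $\delta<c_0\,(d(\gamma)-1)\operatorname{diam}_\gamma F$.*

Thus, under a given non-Euclidean norm, no convex shape and no reference point can reduce the worst-case distance to the hull below a fixed fraction of the diameter.

**THEOREM 4.2:** *Neither of the exponents $1$ and $2/3$ in Theorem 4.1 can be increased, even for full $\delta$-pivots.*

*Proof:* For small $a,b\ge0$ take

$$\gamma=r+W,\quad W=ar\cos4\theta,\qquad F=\{f:|f|\le1,\ |f_1|\le1-b\}.$$

We claim that the origin is a full $C(a+b^{3/2})$-pivot. With $Q_0$ and $\phi_0$ as above,

$$\nabla g-\phi_0'(r)\nabla\gamma=\nabla\gamma\star(Q-Q_0)+(\nabla W\star Q_0-\nabla W)+(1-\phi_0'(r))\nabla W .$$

The total variation of $Q-Q_0$ is $O(b^{3/2})$. On the unit disc about $x$, the oscillations of $\nabla\gamma$ and $\nabla W$ are $O(1/(1+r))$ and $O(a/(1+r))$, respectively. Also $1-\phi_0'(r)=O(1/(1+r))$. So the right side is $O\big((a+b^{3/2})/(1+r)\big)$.

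Given a unit vector $e$, let $v=e+O(a)$ be a unit vector orthogonal to $\nabla\gamma(e^\perp)$. On the unit circle, the function $\langle\nabla\gamma(x),v\rangle-\langle x,e\rangle$ vanishes at $\pm e^\perp$ and has derivative $O(a)$. Hence $\langle\nabla\gamma(x),v\rangle\ge\langle x,e\rangle/(2r)$ whenever $\langle x,e\rangle>0$. Moreover $\phi_0'(r)\ge c_1r/(1+r)$ for some $c_1>0$, because $\phi_0$ is convex and $\phi_0''(0)>0$. It follows that

$$\langle\nabla g(x),v\rangle>0\qquad\text{whenever }\langle x,e\rangle>C(a+b^{3/2}).$$

Suppose that $x$ is at Euclidean distance greater than $C(a+b^{3/2})$ from $\operatorname{conv}(D)$. Then some $e$ satisfies $\langle x-d,e\rangle>C(a+b^{3/2})$ for all $d\in D$. Thus $\langle\nabla\nu_F(x),v\rangle>0$, and $x$ is not optimal. This proves the claim.

Finally, the values of a quadratic form have the same sum on every orthonormal basis. Compare the basis along the axes with the basis along the diagonals. If $E\subset B\subset(1+\tau)E$, this gives $1+\tau\ge(1+a)/(1-a)$, so $\tau\ge2a$. If $\lambda E\subset F\subset(1+\tau)\lambda E$, it gives $2(1+\tau)^2\ge1+(1-b)^{-2}$, so $\tau\ge b/3$. The cases $b=0$ and $a=0$ prove the two assertions. □

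## 5. THE $G/G/1/\mathbb R^n/D/\|\cdot\|$ MODEL

When $Q$ describes a random error in the position of the facility, its support need not be bounded. We show that heavy tails can restore the convex hull property in a non-Euclidean plane, and that in every dimension the order of the moment in Theorem 3.1 cannot be lowered.

**THEOREM 5.1:** *Let $n\ge2$ and $1\le p<2$. For every norm $\gamma$ sufficiently close to $|\cdot|$ in $C^\infty(S^{n-1})$, there is an absolutely continuous probability measure $Q$, with finite moment of order $p$, for which the origin is a pivot. If $n=2$, it is a full pivot.*

*Proof:* By Property 3.3, we need an even probability density $q$, with finite moment of order $p$, such that $\gamma*q$ is a function of $\gamma$. We first find a signed solution, and then make it positive by mixing its dilates.

*Step 1. A signed solution.*

Let $T$ be a random variable with a smooth density supported in $[1,2]$, and put $\chi(t)=\mathbb E\max(t,T)$. The function $\chi\circ\gamma$ is smooth, and $u=\chi\circ\gamma-\gamma$ has compact support.

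The derivatives of $\chi\circ\gamma$ of order $m$ are $O((1+|x|)^{1-m})$. Hence its Fourier transform $H$ is smooth away from the origin, and decreases rapidly at infinity with all its derivatives. Since $\hat u$ is smooth, $\hat\gamma=H-\hat u$ is smooth away from the origin, where it is homogeneous of degree $-n-1$. These functions depend continuously on $\gamma\in C^\infty(S^{n-1})$ in the corresponding seminorms. In particular, $\hat\gamma$ has no zero when $\gamma$ is close to $|\cdot|$.

Define the real even function $k_\gamma$ by

$$\hat k_\gamma=H/\hat\gamma=1+\hat u/\hat\gamma .$$

The first expression shows rapid decrease at infinity. The second shows that the derivatives of $\hat k_\gamma-1$ of order $m$ are $O(|\xi|^{n+1-m})$ at the origin. As $n\ge2$, it follows that $\hat k_\gamma$ belongs to the Sobolev space $W^{n+2,1}$ and depends continuously on $\gamma$ in that space.

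Let $k_0$ correspond to $|\cdot|$. We conclude that $\int k_\gamma=1$ and

$$|k_\gamma(x)|\le C(1+|x|)^{-n-2},\qquad|k_\gamma(x)-k_0(x)|\le\eta\,(1+|x|)^{-n-2}, \tag{13}$$

where $\eta\to0$ as $\gamma\to|\cdot|$. The function $\gamma*k_\gamma-\chi\circ\gamma$ is bounded and its transform is supported at the origin, so it is constant.

*Step 2. Mixing.*

Let $U$ be uniform on $S^{n-1}$ and put $\phi_1(t)=\mathbb E|te_1+U|$. This function is convex and $C^1$. At zero, $\phi_1'(t)=O(t)$. At infinity, $1-\phi_1'(t)=O(t^{-2})$ and $\phi_1(t)-t\to0$. Thus $\phi_1'$ is the distribution function of a positive random variable $S$, and

$$\phi_1(t)=\mathbb E\max(t,S),\qquad\mathbb E S^w<\infty\quad(-1<w<2).$$

Fix $\alpha\in(p,2)$. Let $R>0$ have density $\omega(s)/s$, where $\omega(s)$ is a constant multiple of $\min(s^{1/2},s^{-\alpha})$. Note that

$$\omega(st)\le\omega(s)\max(t^{1/2},t^{-\alpha}). \tag{14}$$

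Take $R,S,T,U$ independent, put $Z=RS$, and define

$$q_\gamma(x)=\mathbb E\big[Z^{-n}k_\gamma(x/Z)\big].$$

This even function has integral $1$, and it has finite first absolute moment because $\mathbb EZ<\infty$. By Step 1,

$$(\gamma*q_\gamma)(x)=\mathbb E\max(\gamma(x),RST)+\text{constant}. \tag{15}$$

Let $q_0$ correspond to $|\cdot|$. Since $\mathbb E|x-RTU|=\mathbb E\max(|x|,RST)$, Property 3.4 shows that $q_0$ is the density of $RTU$. So $q_0(x)$ lies almost everywhere between two positive multiples of $|x|^{-n}\omega(|x|)$.

By (14), the density of $Z$ is $\mathbb E\,\omega(z/S)/z\le C\omega(z)/z$. Using (13), the substitution $z=|x|t$ and (14) again, we get

$$|q_\gamma(x)-q_0(x)|\le C\eta\,|x|^{-n}\omega(|x|)\int_0^\infty\frac{t^2\max(t^{1/2},t^{-\alpha})}{(1+t)^{n+2}}\,\frac{dt}t .$$

The integral is finite because $\alpha<2$. For small $\eta$ we therefore have $q_0/2\le q_\gamma\le2q_0$ almost everywhere. Thus $q_\gamma$ is a probability density with finite moment of order $p$, and (15) completes the proof. □

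## 6. CONCLUDING REMARKS

The convex hull property holds for a point facility in every normed plane. Once the facility has positive finite variance, it survives only for a Euclidean norm and a rotationally symmetric facility. In all other such cases, confining a reference point of the facility to the hull of the demand excludes every optimal solution of some problem with at most two customers. For uniform convex facilities in a normed plane, Theorem 4.1 bounds from below how far the hull must be enlarged.

Two questions remain open. The first is to find the optimal stability exponents in dimension $n\ge3$. The second is to describe all the norms which admit a pivot for some facility of finite mean other than a point, since Theorem 5.1 provides only those near a Euclidean norm.
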